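# Optimal Regret Factors for Every Cone and Every Gap in Preference-Directed Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting models under partially specified preferences leads to a bandit problem in which reward vectors are ordered by a cone with $M$ preference directions. Ma et al. (2026) bound the number of dominated selections by $O(M\sum_a\log T/\Delta_a^2)$, where $\Delta_a$ measures the smallest directional margin, and ask which geometric quantity should replace $M$. We answer this question for every cone and every monotone, homogeneous notion of gap $\gamma$. Up to universal constants, the best factor in front of $\sum_a\log T/\gamma_a^2$ is an explicit *effective dimension* $D(\gamma)$. For the smallest margin, it is at most one. It stays at most one for the much larger root-mean-square margin, but in general for no higher power mean. For the largest margin, it is at most the rank of the preference matrix, and this is attained. The lower bound comes from a ring of actions, and the matching upper bound rests on Alon's theorem on disjoint directed cycles. A second algorithm attains the same factor at every horizon, up to logarithms.

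## 1 Introduction

Machine learning models are judged on several capabilities at once, and users can seldom give exact exchange rates between them. Ma et al. (2026) model the resulting selection task as a *preference-directed multi-objective bandit* (PDMOB). One action dominates another if it is at least as good along each of $M$ preference directions. Their algorithm, PrefUCB, selects dominated actions $O(M\sum_a\log T/\Delta_a^2)$ times. They leave open a replacement of $M$ by a geometric quantity with a matching lower bound.

The answer depends on *how the gap is measured*. A dominated action trails its dominator by $M$ margins, and $\Delta_a$ records only the smallest. For this gap the factor $M$ is easy to avoid, since one can run UCB along a single direction (cf. Xu and Klabjan, 2023). But the resulting bound treats a model as nearly optimal if it almost ties in one direction, however badly it loses in the others. To learn how far the guarantee can be improved, one must determine which larger gaps can be used, and at what price.

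In this paper, we determine that price for all gaps at once. Our contributions are the following:

- We define the effective dimension $D(\gamma)$ of a gap function and prove that, for every cone, no consistent algorithm has a factor smaller than a constant times $D(\gamma)$.
- We give one algorithm that matches this bound asymptotically for all gap functions simultaneously, and another that matches it at every horizon up to logarithms. Neither needs strict separability.
- We evaluate $D(\gamma)$ for natural gaps. On an explicit instance, the optimal regret has order $M^2\log T$, whereas the bounds of Ma et al. and of Guan and Xu (2026) give $M^4\log T$ and $M^3\log T$.

## 2 Problem Formulation

In this section, we define gap functions and their effective dimension, recall the learning protocol, and explain what makes large gaps hard to exploit.

### 2.1 Gap Functions and Effective Dimension

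Let $W\in\mathbb R^{M\times d}$ have rows $w_1,\dots,w_M$ with $\|w_k\|_1=1$, which is the normalization of Ma et al. Let $\bar w$ be the average row. We assume that the cone $C=\{x:Wx\ge0\}$ has nonempty interior, and write $x\succeq y$ when $x-y\in C$.

Let $\mathcal W$ be the set of nonnegative combinations of rows that have $\ell_1$ norm at most one. Define
$$\rho(x):=\max_{w\in\mathcal W}w^\top x=\min\{\|v\|_\infty:v\succeq x\},\tag{1}$$
where the equality is linear programming duality. The function $\rho$ is sublinear, monotone for $\succeq$, and $1$-Lipschitz. It vanishes exactly on $-C$. All Lipschitz constants refer to $\|\cdot\|_\infty$. If $W$ is nonnegative, then $\rho(x)=\max\{0,\max_kw_k^\top x\}$.

**Definition 1 (Gap Function).** A *gap function* is a nonzero map $\gamma:C\to[0,\infty)$ such that $\gamma(tx)=t\gamma(x)$ for $t\ge0$, and $\gamma(x)\ge\gamma(y)$ whenever $x\succeq y\succeq0$.

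Every gap function is positive on $\operatorname{int}C$.

**Example 1.** The smallest margin $\Delta(x)=\min_kw_k^\top x$ is a gap function. So are $\rho$ and the power means
$$m_p(x)=\Big(\frac1M\sum_k(w_k^\top x)^p\Big)^{1/p},$$
including the largest margin $m_\infty\le\rho$.

**Definition 2 (Effective Dimension).**
$$D(\gamma):=\sup\Big\{\sum_{j=1}^n\gamma(x_j)^2:\ n\ge1,\ x_j\in C,\ \rho\Big(\sum_{j=1}^nx_j\Big)\le1\Big\}.$$

Thus $D(\gamma)$ is the total squared gap that fits inside one improvement of unit size. It is finite (Appendix D). By homogeneity, all $x_j\in C$ satisfy
$$\sum_j\gamma(x_j)^2\le D(\gamma)\,\rho\Big(\sum_jx_j\Big)^2.\tag{2}$$

### 2.2 Preference-Directed Multi-Objective Bandits

There are $K\ge2$ actions and a known horizon $T\ge3$. Action $a$ yields i.i.d. rewards in $[0,1]^d$ with mean $r_a$. It is *dominated* if some $b$ has $r_b\succeq r_a$ and $Wr_b\ne Wr_a$. Let $Q$ be the set of dominated actions and $P^*_C$ its complement. If $N_a$ is the number of pulls of $a$, the indicator regret is $R_T=\sum_{a\in Q}N_a$.

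The gap of an action $a\in Q$ is
$$\gamma_a:=\max\{\gamma(r_b-r_a):r_b\succeq r_a\}.$$
By monotonicity, it is attained at some $b(a)\in P^*_C$. For $\gamma=\Delta$, this is the preference gap $\Delta_a$.

An instance is *strictly separable* if, whenever $r_b\succeq r_a$ for some $b\ne a$, there is $b'$ with $r_{b'}-r_a\in\operatorname{int}C$. This is Assumption 1 of Ma et al., under which their optimal set equals ours. An algorithm is *consistent* if $\mathbb E[R_T]=o(\sqrt T)$ on every strictly separable instance.

### 2.3 Core Challenges

Two difficulties appear once the gap exceeds the smallest margin.

- **Gaps refer to different dominators.** To keep playing action $i$, the learner must rule out that $a$ dominates $i$. This can take order $\log T/\rho(r_i-r_a)^2$ pulls of $a$. A large gap helps when $i=b(a)$, but $b(a)$ varies with $a$.
- **Fixed scores miss large margins.** For $W=I_M$, any fixed weighting gives some objective weight at most $1/M$. A margin in that objective alone then costs a factor $M^2$. The worst-direction score can do worse: on deterministic rewards $(\frac14,\frac34)$ and $(\frac14,\frac12)$, PrefUCB plays both actions equally often.

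## 3 Algorithm and Theory

In this section, we state the geometric inequality behind the upper bound, describe two algorithms, and then give the regret bounds.

### 3.1 An Anchor Inequality

The first difficulty is resolved by a single optimal action, the *anchor*, that stands in for all the dominators.

**Lemma 1 (Anchor Inequality).** For every gap function and every instance, some $i\in P^*_C$ satisfies
$$\sum_{a\in Q}\frac1{\rho(r_i-r_a)^2}\le24576\,D(\gamma)\sum_{a\in Q}\frac1{\gamma_a^2}.$$

Here and below, $1/0=\infty$. We have not optimized constants.

### 3.2 Anchored UCB and Random-Cut Elimination

Let $\Lambda=\log(2dKT)$. Let $\hat r_a$ and $n_a$ denote the current empirical mean and pull count of $a$.

**Learning the anchor.** The first algorithm finds an anchor from a short pilot sample. It then runs UCB on the shortfall from the anchor, with a small linear term to break ties.

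> **Algorithm 1: Anchored UCB**
> 1. Set $\eta=(\log T)^{-1/8}$. Pull each action $\lceil\sqrt{\log T}\rceil$ times, obtaining means $\tilde r_a$.
> 2. Let $\tilde Q$ contain each $a$ for which some $b$ has $\rho(\tilde r_a-\tilde r_b)\le2\eta<\rho(\tilde r_b-\tilde r_a)$.
> 3. Choose $i\notin\tilde Q$ minimizing $\sum_{a\in\tilde Q}\rho(\tilde r_i-\tilde r_a)^{-2}$, or any $i$ if $\tilde Q=[K]$.
> 4. Set $V(y)=\eta\,\bar w^\top y-\rho(\tilde r_i-y)$. In each remaining round, pull a maximizer of $V(\hat r_a)+2\sqrt{\Lambda/n_a}$.

**Potentials.** The pilot sample is reliable only for large $T$, so the finite-time algorithm works differently. For $B\ge D(\gamma)$, a *$B$-potential* is a $1$-Lipschitz function $\phi:\mathbb R^d\to[0,1]$ such that
$$\phi(y+x)-\phi(y)\ge\frac{\gamma(x)^2}{25B}\quad\text{whenever }x\in C,\ \rho(-y)\le3,\ \rho(y+x)\le1.\tag{3}$$
One always exists with $B=D(\gamma)$, by Lemma 4.

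A simple choice is available if, for some $u\in\mathcal W$,
$$\gamma(x)^2\le B\,(u^\top x)\,\rho(x)\quad\text{for all }x\in C.\tag{4}$$
Summing (4) over the $x_j$ in Definition 2 gives $D(\gamma)\le B$. Moreover, $(u^\top y+3)/4$ clipped to $[0,1]$ is a $B$-potential. Indeed, under the conditions of (3) the clipping is inactive and $\rho(x)\le4$.

**Random cuts.** The second algorithm repeatedly removes a region of random radius around a weak action. It keeps a list of *cuts* $f_j:\mathbb R^d\to\mathbb R$ and sets $F=\min_jf_j$. Initially $F=+\infty$ and all actions are active. Let $\kappa=\log(K+1)$.

> **Algorithm 2: Random-Cut Elimination**
>
> For phases $\varepsilon=1,\frac12,\frac14,\dots$:
> 1. Pull each active action until it has $\lceil\Lambda/\varepsilon^2\rceil$ samples.
> 2. Deactivate each $a$ with $F(\hat r_a)<-2\varepsilon$. Call an active $c$ *safe* if $F(\hat r_c)\ge2\varepsilon$.
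> 3. Call a pair $(c,e)$, with $c$ safe and $e$ active, *eligible* if its *scale* $h=\rho(\hat r_c-\hat r_e)$ is at least $\max\{20\varepsilon,\rho(\hat r_e-\hat r_c)\}$. If no pair is eligible, end the phase.
> 4. Take an eligible pair of largest scale and set $z=\hat r_e$. Draw $\xi\in[0,1]$ with density $\kappa(1+1/K)\exp(-\kappa\xi)$. Add the cut
> $$f(y)=\rho(y-z)+\frac h8\Big[\phi\Big(\frac{y-z}h\Big)-2-\xi\Big]$$
> and return to step 2.
>
> If no action remains active, play arbitrarily.

### 3.3 Theoretical Results

In this part, we give the lower bound and the guarantees of the two algorithms.

**Theorem 1.** For every cone and every gap function $\gamma$, there is a strictly separable instance with $Q\neq\emptyset$ on which every consistent algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge10^{-4}\,D(\gamma)\sum_{a\in Q}\frac1{\gamma_a^2}.$$

**Theorem 2.** On every instance, and for all gap functions $\gamma$ simultaneously, Algorithm 1 satisfies
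$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le4\cdot10^{5}\,D(\gamma)\sum_{a\in Q}\frac1{\gamma_a^2}.$$

**Theorem 3.** Run Algorithm 2 with a $B$-potential, for example with $B=D(\gamma)$. On every instance, for every $T$ and every $a\in Q$,
$$\mathbb E[N_a]=O\Big(\frac{B\,\log^2K\,\log(dKT)}{\gamma_a^2}\Big),$$
with a universal constant.

The proofs are in Appendices A–C.

**Proof sketch.** For Theorem 1, we close a near-extremal family $x_1,\dots,x_n$ into a ring by subtracting a small share of its sum at each step. Every optimal action then has close challengers, whose large gaps are witnessed by the next action on the ring.

For Theorem 2, suppose that every possible anchor has many close challengers. Alon's theorem then gives a short closed walk that alternates between challengers and their dominators. The improvements along this walk telescope, contradicting (2).

For Theorem 3, a dominated action survives a late phase only if it and its dominator are both near the boundary of one cut. The potential forces that cut to have a large scale, and the random radius makes such a coincidence unlikely.

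Combining Theorems 1 and 2 with the calculations in Appendix D gives the following.

**Corollary 1.** The best factor in front of $\sum_{a\in Q}\log T/\gamma_a^2$ that can be guaranteed asymptotically on all strictly separable instances is $\Theta(D(\gamma))$. Moreover:

1. $D(\Delta)=\min\{\|w\|_1^2:w\in\operatorname{conv}(w_1,\dots,w_M)\}\le1$.
2. $D(m_p)\le M^{1-2/p}$ for $2\le p\le\infty$, with equality if the rows are nonnegative and linearly independent.
3. $D(m_\infty)\le D(\rho)\le\operatorname{rank}(W)$.

Each upper bound in items 2 and 3 holds in the form (4), so it comes with an explicit potential.

**Remark 1.** Item 1 answers the question of Ma et al. for their own gap. Item 2 with $p=2$ shows that their bound can be improved twice over: the factor $M$ can be dropped, and the smallest margin can be replaced by the root-mean-square margin. Every $p>2$ can cost a power of $M$.

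**Remark 2.** Theorem 3 bounds each action separately. Multiplying by $\Delta_a$ and summing therefore bounds the gap-weighted regret as well. For $\gamma=m_p$, every dominated action has a positive gap, so the regret is logarithmic even without strict separability.

## 4 Examples

In this section, we work out the simplest hard instance and then examine which features of a cone affect the factor.

### 4.1 A Ring of $2M$ Actions

**Setup.** Let $W=I_M$ with $M\ge2$, let $\tau=1/100$, and let $q_j=e_1+\dots+e_j-\frac jM\mathbf 1$. For $j\in[M]$, *leader* $j$ has mean $\frac12\mathbf 1+\tau q_j$ and *follower* $j$ has mean $\frac12\mathbf 1+\tau(q_j-e_j)$. The noise is $\pm\frac14\mathbf 1$ with a fair sign.

The leaders are distinct and share the largest coordinate sum, so they are optimal. Follower $j$ trails leader $j$ by $\tau$ in one objective. It trails leader $j-1$ (cyclically) by only $\tau/M$ in every objective. Its smallest, root-mean-square and largest gaps are $\tau/M$, $\tau/\sqrt M$ and $\tau$.

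**Results.** The bounds on $\mathbb E[R_T]/\log T$ compare as follows.

| Bound | Order |
|---|---|
| Ma et al. (2026) | $M^4$ |
| Smallest-margin bound without the factor $M$ | $M^3$ |
| Guan and Xu (2026), divided by the common gap $\tau/M$ | $M^3$ |
| Theorem 2 | $M^2$ |
| Lower bound | $M^2$ |

The last row follows from Steps 2 and 3 of Appendix A, with $x_j=e_j$, $v=2\cdot\mathbf 1$, $\eta_j=0$ and $N=M^2$.

### 4.2 Correlated and Overlapping Directions

**Nearly parallel rows.** Let $w_k=(1-\alpha)\mathbf 1/d+\alpha e_k$ for $k\in[d]$. By Corollary 1, $D(m_\infty)=M$ for every $\alpha\in(0,1]$. Strong correlation alone therefore does not reduce the asymptotic factor for the largest margin.

**Subset averages.** Let $\sigma$ divide $d$, and take as rows the averages over all $\sigma$-subsets of objectives. Then $D(m_\infty)=d/\sigma$. For the lower bound, split $\mathbf 1$ into the indicators of $d/\sigma$ disjoint blocks. For the upper bound, every $\sigma$-subset belongs to such a partition, so (4) holds with $u=\mathbf 1/d$ and $B=d/\sigma$. With $\sigma=d/2$, the matrix has full rank and exponentially many rows, yet the factor is $2$.

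## 5 Related Works

**Multi-objective bandits.** Drugan and Nowé (2013) introduced Pareto regret with the smallest-margin gap, and Xu and Klabjan (2023) related Pareto regret to the regret in one objective. Guan and Xu (2026) obtain Pareto regret $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest lead of a best action over its runner-up in one objective. Their lower bound uses duplicated objectives. Elahi et al. (2026) study the indicator regret in a Bayesian setting.

In pure exploration, the orthant version of $\rho(r_i-r_a)$ appears in Auer et al. (2016). Kone et al. (2023) use it to identify a limited number of optimal actions, a task with several correct answers (Degenne and Koolen, 2019). Ararat and Tekin (2023) define an ordering complexity that governs identification of the whole Pareto set under a cone; it equals one for the orthant. These works analyze particular gaps. We instead characterize which gaps can appear in a regret bound.

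**Combinatorial and geometric tools.** Inequality (2) is a cone analogue of a lower $2$-estimate in Banach lattices (Lindenstrauss and Tzafriri, 1979). Condition (4) has the form of Pisier's (1986) factorization of $(2,1)$-summing operators. We use the theorem of Alon (1996) as a black box. The fractional versions of Bang-Jensen et al. (2026) and Ai and Yi (2026) would improve our constant.

Lemma 3 adapts the classical rising-sun argument, and the rank bound adapts the Minkowski–Radon centroid inequality. The score in Algorithm 1 is a reference-point scalarization (Wierzbicki, 1980). Truncated exponential radii come from Bartal (1996), and our change of measure follows Lai and Robbins (1985).

## 6 Conclusion

We showed that the effective dimension $D(\gamma)$ determines, up to universal constants, the best gap-dependent regret bound for every preference cone and every gap function. The root-mean-square margin can always be used for free, while the largest margin can cost a factor linear in the number of directions. The lower bound concerns the worst instance for each cone and gap, so particular instances may be easier. We do not know whether the factor $\log^2K$ in Theorem 3 is needed, or whether potentials can be evaluated efficiently when (4) is unavailable.

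# Appendix

Throughout, $D=D(\gamma)$, and the rewards of each action are drawn in advance. Let $\mathcal G$ be the event that, for all $a$ and $n\le T$, the mean of the first $n$ rewards of $a$ is within $\sqrt{\Lambda/n}$ of $r_a$ in $\|\cdot\|_\infty$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2dKTe^{-2\Lambda}\le1/T$. Hence $\mathcal G^c$ contributes at most $1$ to the expected regret.

## A Proof of Theorem 1

**Step 1: The instance.** Choose $x_1,\dots,x_n\in C$ with sum $s$ such that $\rho(s)\le1$ and $D_0:=\sum_j\gamma(x_j)^2\ge D/2$. By monotonicity of $\rho$, we may discard terms with $\gamma(x_j)=0$. Set
$$p_j=\gamma(x_j)^2/D_0,\qquad q_j=\sum_{l\le j}(x_l-p_ls).$$
Then $q_n=q_0=0$, and we read indices modulo $n$. By (1), after adding a small interior vector, there is $v$ with $\|v\|_\infty\le2$ and $v-s\in\operatorname{int}C$. In particular, $Wv>0$.

For each $j$, create:

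- one leader, with mean $\frac12\mathbf 1+\tau(q_j+\eta_jv)$;
- a group of $\lceil Np_j^2\rceil$ followers, with mean $\frac12\mathbf 1+\tau(q_j-x_j)=\frac12\mathbf 1+\tau(q_{j-1}-p_js)$.

Choose $\eta_j\in(0,\min_lp_l)$ so that no two leaders tie in any direction, which is possible because $Wv>0$. Choose $\tau\in(0,1/100]$ so that all means lie in $[\frac14,\frac34]^d$. Each reward is the mean plus $\pm v/8$, with a fair sign.

Leader $j$ exceeds its followers by $\tau(x_j+\eta_jv)\in\operatorname{int}C$. Since the leaders have no ties, the instance is strictly separable. Followers in group $j$ have $\gamma_a^2\ge\tau^2p_jD_0$. Dominated leaders have positive gaps that do not depend on $N$. Fix $N$ large enough that
$$\sum_{a\in Q}\gamma_a^{-2}\le\frac N{\tau^2D_0}+O(1)\le\frac{2N}{\tau^2D_0}.\tag{5}$$

**Step 2: Alternatives.** Fix a follower $a$ in group $j$. Bias its sign to have mean $\beta=8\tau\alpha p_j<1/4$, where $\alpha\in[2,3]$. Its mean reward then exceeds that of leader $j-1$ by
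$$\tau\big[p_j(v-s)+((\alpha-1)p_j-\eta_{j-1})v\big]\in\operatorname{int}C.$$
Choose $\alpha$ so that $a$ ties with no leader in any direction. The alternative instance, with law $\Pr'$, is then strictly separable, and leader $j-1$ is dominated in it.

Let $n_0=\lfloor\log T/(4\beta^2)\rfloor$. Let $E_a$ be the event that $N_a\le n_0$ and leader $j-1$ is pulled at least $T/K$ times. This event depends on the rewards of $a$ only through the first $n_0$. Their likelihood ratio has second moment $(1-\beta^2)^{-n_0}\le e^{2\beta^2n_0}\le\sqrt T$ under $\Pr'$. By Cauchy–Schwarz, Markov's inequality and consistency,
$$\Pr(E_a)^2\le\sqrt T\,{\Pr}'(E_a)\le K\,\mathbb E'[R_T]/\sqrt T\to0.$$

**Step 3: Counting pulls.** By consistency and Step 2, with probability tending to one no follower is pulled $T/K$ times or more, and no event $E_a$ occurs. Some leader $j-1$ is then pulled at least $T/K$ times. Hence every follower in group $j$ has $N_a\ge\log T/(2304\tau^2p_j^2)$. It follows that
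$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge\frac N{2304\,\tau^2}\ge\frac D{9216}\sum_{a\in Q}\gamma_a^{-2},$$
where the last inequality uses (5). ∎

## B Proof of Lemma 1 and Theorem 2

We may assume that $Q\ne\emptyset$ and that all $\gamma_a>0$. Put $S=\sum_{a\in Q}\gamma_a^{-2}$.

### B.1 Auxiliary Lemmas

Alon (1996, Theorem 1.1) proved that a finite digraph without parallel arcs and with minimum out-degree at least $64k$ contains $k$ vertex-disjoint directed cycles. We need a weighted consequence.

**Lemma 2 (Cheap Cycle).** Let a finite nonempty digraph, with loops allowed, have vertex weights $\omega_v>0$ and costs $c_v\ge0$. If every out-neighborhood has weight at least one, then some directed cycle has cost at most $64\sum_v\omega_vc_v$.

*Proof.* Replace each $v$ by $\lceil(64k+1)\omega_v\rceil$ copies, and join distinct copies according to the original arcs. All out-degrees are at least $64k$, so there are $k$ disjoint cycles. The cheapest costs at most $\frac1k\sum_v\lceil(64k+1)\omega_v\rceil c_v$. It projects to a closed walk, which contains a cycle of no greater cost. Let $k\to\infty$. ∎

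For $a,a'\in Q$, possibly equal, define
$$\ell(a,a')=\rho(r_{b(a)}-r_{a'}).$$
This is positive, since otherwise $r_{a'}\succeq r_{b(a)}$ and $b(a)$ would be dominated.

A *closed walk* is any sequence $a_1,\dots,a_n$ in $Q$, with $a_{n+1}=a_1$. Its *length* is $L=\sum_j\ell(a_j,a_{j+1})$ and its *mass* is $\Gamma=\sum_j\gamma_{a_j}^2$. Since
$$\sum_j(r_{b(a_j)}-r_{a_j})=\sum_j(r_{b(a_j)}-r_{a_{j+1}}),$$
inequality (2) and the sublinearity of $\rho$ give
$$\Gamma\le DL^2.\tag{6}$$

The *rate* $\lambda_a$ is the least $\lambda$ for which some infinite sequence $a=a_1,a_2,\dots$ in $Q$ satisfies
$$\sum_{j\le n}\ell(a_j,a_{j+1})\le\lambda\sum_{j\le n}\gamma_{a_j}^2\quad\text{for all }n\ge1.\tag{7}$$
The rate is positive, by the case $n=1$, and finite, by the constant sequence. It is attained because $Q^{\mathbb N}$ is compact. Fix an optimal sequence for each $a$.

**Lemma 3 (Rates Along a Closed Walk).** Every closed walk satisfies $\sum_j\gamma_{a_j}^2\sqrt{\lambda_{a_j}}\le2\sqrt{\Gamma L}$.

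*Proof.* Repeat the walk periodically. Fix $\lambda>0$ and call position $j$ *bad* if $\lambda_{a_j}>\lambda$. The periodic continuation from a bad position violates (7). So each bad position starts an interval whose length exceeds $\lambda$ times its mass. By periodicity, these intervals can be chosen of bounded size.

Scan $N$ periods from the left, each time taking the interval of the first uncovered bad position. The chosen intervals are disjoint, cover all bad positions in these periods, and have total length at most $NL+O(1)$. Letting $N\to\infty$ shows that the bad positions in one period have mass at most $L/\lambda$. Therefore
$$\sum_j\gamma_{a_j}^2\sqrt{\lambda_{a_j}}\le\int_0^\infty\min\{\Gamma,L/y^2\}\,dy=2\sqrt{\Gamma L}.\qquad∎$$

### B.2 Proof of Lemma 1

Let $H=\min_{a\in Q}\sum_{a'\in Q}\ell(a,a')^{-2}$. It suffices to show that $H\le24576\,DS$, since we can take $i=b(a)$ for a minimizing $a$.

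**Step 1: An auxiliary digraph.** For $a\in Q$ and $k\in\mathbb Z$, set
$$\varepsilon_{a,k}=2^k\lambda_a\gamma_a^2,\qquad I_{a,k}=(\varepsilon_{a,k}/2,\ \varepsilon_{a,k}].$$
The vertices are the finitely many pairs $(a,k)$ such that $\ell(a'',a)\in I_{a,k}$ for some $a''\in Q$.

The *segment* of $(a,k)$ is the shortest nonempty initial part of the optimal sequence from $a$ that has mass at least $2^k\gamma_a^2$. For $k\le0$, it consists of $a$ alone. For $k>0$, its mass without the last term is below $2^k\gamma_a^2$. By (7), its internal steps then have total length at most $\varepsilon_{a,k}$.

Draw an arc from $(a,k)$ to $(a',k')$ if $\ell(e,a')\in I_{a',k'}$, where $e$ is the last term of the segment of $(a,k)$.

**Step 2: A cheap cycle.** Assign weights and costs
$$\omega_{a,k}=\frac4{H\varepsilon_{a,k}^2},\qquad c_{a,k}=2^{-|k|}\frac{\varepsilon_{a,k}^2}{\gamma_a^2}.$$
For each $a'$, a vertex whose segment ends at $e$ has exactly one out-neighbor $(a',k')$, and its weight is at least $1/(H\ell(e,a')^2)$. So every out-neighborhood has weight at least one. Since $\sum_k2^{-|k|}=3$, we have $\sum\omega_{a,k}c_{a,k}\le12S/H$. Lemma 2 gives a cycle of cost
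$$c\le768\,S/H.\tag{8}$$

**Step 3: No cycle is too cheap.** Concatenate the segments along this cycle into a closed walk of length $L$ and mass $\Gamma$. With all sums taken over the vertices of the cycle,
$$L\le2\sum_{k>0}\varepsilon_{a,k}+\sum_{k\le0}\varepsilon_{a,k}.$$

For $k>0$, we have $\varepsilon_{a,k}=(c_{a,k}\cdot2^k\gamma_a^2)^{1/2}$. By Cauchy–Schwarz, the first sum is at most $\sqrt{c\Gamma}$.

For $k\le0$, we have $\varepsilon_{a,k}=c_{a,k}^{1/3}(\gamma_a^2\sqrt{\lambda_a})^{2/3}$. By Hölder's inequality and Lemma 3, the second sum is at most $(4c\Gamma L)^{1/3}$.

Dividing by $L$ and using (6) gives
$$1\le2\sqrt{cD}+(4cD)^{1/3}.$$
The right side is less than one if $cD\le1/32$. Thus $c>1/(32D)$, and (8) yields $H\le24576\,DS$. ∎

### B.3 Proof of Theorem 2

Let $\delta_a=\max_bV(r_b)-V(r_a)$. The score $V$ is $2$-Lipschitz. On $\mathcal G$, step 4 therefore pulls $a$ only if $4\sqrt{\Lambda/n_a}\ge\delta_a$, so
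$$N_a\le\lceil\sqrt{\log T}\rceil+1+16\Lambda/\delta_a^2.$$
Whatever anchor is chosen, monotonicity of $\rho$ gives $\delta_a\ge\eta\,\bar w^\top(r_{b(a)}-r_a)>0$ for $a\in Q$. Hence $R_T=O(\Lambda/\eta^2)$ on $\mathcal G$, with a constant that depends on the instance.

Let $E$ be the event that $\|\tilde r_a-r_a\|_\infty\le\eta$ for all $a$. Then $\Pr(E^c)\le2dK\exp(-2/\eta^2)=o(\eta^2)$. So $\mathcal G\setminus E$ contributes $o(\log T)$ to the expected regret.

On $E$, each $\rho(\tilde r_a-\tilde r_b)$ is within $2\eta$ of its true value. Once $4\eta$ is below every positive value of $\rho(r_a-r_b)$, we have $\tilde Q=Q$. For large $T$, the chosen $i$ also minimizes $\sum_{a\in Q}\rho(r_i-r_a)^{-2}$ over $P^*_C$. Finally,
$$\delta_a\ge V(r_i)-V(r_a)\ge\rho(r_i-r_a)-3\eta.$$
Therefore
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le16\min_{i\in P^*_C}\sum_{a\in Q}\rho(r_i-r_a)^{-2},$$
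and Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

### C.1 Auxiliary Lemmas

**Lemma 4 (Existence of Potentials).** Every gap function has a $D$-potential.

*Proof.* A *configuration* consists of a point $y_0$ with $\rho(-y_0)\le3$ and a finite, possibly empty, family $x_j\in C$. Its value at $y$ is
$$\min\Big\{1,\ \frac1{25D}\sum_j\gamma(x_j)^2\Big\}-\rho\Big(y_0+\sum_jx_j-y\Big).$$
Let $\phi(y)$ be the positive part of the supremum of these values. Then $\phi$ is $1$-Lipschitz and takes values in $[0,1]$.

Let $x$ and $y$ be as in (3). Taking $y_0=y$ and the empty family gives value zero. So $\phi(y)$ is the supremum over configurations of nonnegative value at $y$. Any such configuration satisfies
$$\rho\Big(\sum_jx_j+x\Big)\le\rho\Big(y_0+\sum_jx_j-y\Big)+\rho(y+x)+\rho(-y_0)\le5.$$
By (2), $\sum_j\gamma(x_j)^2+\gamma(x)^2\le25D$. Appending $x$ thus gives a configuration whose value at $y+x$ is larger by exactly $\gamma(x)^2/(25D)$. ∎

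We next record three properties of Algorithm 2.

- A cut made from $(c,e)$ has $f(\hat r_e)\le-h/8<-2\varepsilon$ and $f(\hat r_c)\ge5h/8\ge2\varepsilon$. It removes $e$ and leaves $c$ safe, so there are fewer than $K$ cuts.
- Cuts are $2$-Lipschitz. On $\mathcal G$, their values at $\hat r_a$ and $r_a$ differ by at most $2\varepsilon$ for every active $a$.
- Since $F$ only decreases, on $\mathcal G$ an action with $F(r_a)\ge0$ has never been deactivated. This applies to the safe action of the latest cut, so some action is always active.

Fix $a\in Q$ with $\gamma_a>0$. Put $b=b(a)$, $x=r_b-r_a$ and $g=\gamma_a^2/B$. By (2), $g\le\rho(x)^2\le1$. We say that $a$ *survives* phase $\varepsilon$ if that phase is completed with $a$ still active.

**Lemma 5 (Survival).** On $\mathcal G$, suppose that $a$ survives a phase $\varepsilon\le\sqrt g/22$. Then every cut made so far has $f(r_a)\ge-4\varepsilon$. Moreover, one of them, of scale $h$, satisfies
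$$f(r_a)<4\varepsilon,\qquad h\ge\sqrt g/4,\qquad\varepsilon h>g/1600.$$

*Proof.* The first claim holds because $a$ is active.

If $F(r_b)\ge4\varepsilon$, then $b$ is active and safe. Since $\rho(\hat r_b-\hat r_a)\ge\rho(x)-2\varepsilon\ge20\varepsilon$ and $\rho(\hat r_a-\hat r_b)\le2\varepsilon$, the pair $(b,a)$ is eligible. The phase could then not have ended. Hence some cut has $f(r_b)<4\varepsilon$.

Suppose this cut was made from $(c,e)$, with center $z$ and scale $h$, in phase $\varepsilon'$. Then $\varepsilon\le\varepsilon'\le h/20$, so
$$\rho(r_a-z)\le\rho(r_b-z)<4\varepsilon+3h/8<0.6h.$$

We claim that $\rho(z-r_a)\le3h$. When the cut was made, $a$ was active, and eligibility gave $\rho(z-\hat r_c)\le h$. If the claim failed, the estimates at that time would satisfy
$$\rho(\hat r_c-\hat r_a)>3h-h-\varepsilon'\ge1.95h,\qquad\rho(\hat r_a-\hat r_c)\le\varepsilon'+0.6h+h\le1.65h.$$
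The pair $(c,a)$ would have been eligible with a larger scale, a contradiction.

It follows that $\sqrt g\le\rho(x)\le\rho(r_b-z)+\rho(z-r_a)\le4h$. Also, (3) applies to the point $(r_a-z)/h$ and the increment $x/h$. Together with monotonicity of $\rho$, it gives
$$8\varepsilon>f(r_b)-f(r_a)\ge\frac h8\cdot\frac g{25h^2}.$$
This proves the two remaining inequalities. ∎

### C.2 Main Proof

Condition on any reward sequences in $\mathcal G$, so that only the variables $\xi_j$ are random. Let $P_\varepsilon$ be the probability that $a$ survives phase $\varepsilon$. Since $\Lambda\ge1$,
$$\mathbb E[N_a]\le2\Lambda+5\Lambda\sum_\varepsilon\varepsilon^{-2}P_\varepsilon.\tag{9}$$
Set $\varepsilon_0=\sqrt g/(200\kappa)$. The phases $\varepsilon>\varepsilon_0$ contribute $O(\kappa^2/g)$ to the sum. We now treat the others.

**Step 1: Fatal cuts.** Write $f_j(r_a)=h_j(\theta_j-\xi_j)/8$, where $h_j$ and $\theta_j$ are determined before $\xi_j$ is drawn. Call cut $j$ *large* if $h_j\ge\sqrt g/4$, and *fatal* if it is large and $\xi_j\ge\theta_j+1/\kappa$. A fatal cut has $f_j(r_a)\le-\sqrt g/(32\kappa)<-4\varepsilon_0$.

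Let $A_j$ be the event that cut $j$ is made and is large, and that no earlier cut is fatal. This event is determined by $\xi_1,\dots,\xi_{j-1}$. Let $\pi_j$ be the probability that cut $j$ is fatal, given those variables. At most one cut is the first fatal one, and there are fewer than $K$ cuts. Hence
$$\sum_j\mathbb E\big[\mathbb I(A_j)(\pi_j+1/K)\big]\le2.\tag{10}$$

**Step 2: Near misses.** By Lemma 5, survival of a phase $\varepsilon\le\varepsilon_0$ requires some $j$ for which
$$A_j\text{ holds},\qquad\varepsilon h_j>g/1600,\qquad|\xi_j-\theta_j|\le32\varepsilon/h_j.$$
On $A_j$, we have $32\varepsilon/h_j\le1/\kappa$.

For real $t$, let $\bar t$ be $t$ clipped to $[0,1]$. Then $\Pr(\xi\ge t)+1/K=(1+1/K)\exp(-\kappa\bar t)$. So within distance $1/\kappa$ of $\theta_j$, the density of $\xi_j$ is at most $e^2\kappa(\pi_j+1/K)$. Therefore
$$P_\varepsilon\le64e^2\kappa\sum_j\mathbb E\Big[\mathbb I(A_j)\,(\pi_j+1/K)\,\frac\varepsilon{h_j}\,\mathbb I(\varepsilon h_j>g/1600)\Big].$$

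**Step 3: Summing over phases.** For fixed $h_j$, the sum of $1/(\varepsilon h_j)$ over dyadic $\varepsilon$ with $\varepsilon h_j>g/1600$ is at most $3200/g$. By (10),
$$\sum_{\varepsilon\le\varepsilon_0}\varepsilon^{-2}P_\varepsilon=O(\kappa/g).$$
Substituting into (9) and adding the contribution of $\mathcal G^c$ gives $\mathbb E[N_a]=O(\kappa^2\Lambda/g)$. ∎

## D Proof of Corollary 1

An algorithm with a finite factor is consistent, so the first statement follows from Theorems 1 and 2.

**Item 1.** The function $\Delta$ is nonnegative and superadditive on $C$, so $\sum_j\Delta(x_j)^2\le\Delta(\sum_jx_j)^2$. By (1) and the minimax theorem,
$$\sqrt{D(\Delta)}=\max_{\|v\|_\infty\le1}\min_kw_k^\top v=\min_{w\in\operatorname{conv}(w_1,\dots,w_M)}\|w\|_1.$$

**Item 2.** For $x\in C$ and $p\ge2$,
$$m_p(x)^2\le M^{1-2/p}m_2(x)^2\le M^{1-2/p}(\bar w^\top x)\rho(x),$$
which is (4). If the rows are nonnegative and independent, choose $x_j$ with $Wx_j=e_j$ for $j\in[M]$. Then $\rho(\sum_jx_j)=1$ and $\sum_jm_p(x_j)^2=M^{1-2/p}$.

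**Item 3.** The set $\mathcal W$ is a convex body of dimension $r=\operatorname{rank}(W)$ in the row space. Let $w$ be uniform on it. Since $\Pr(\|w\|_1\le t)=t^r$ for $t\in[0,1]$, we have $\mathbb E\|w\|_1=r/(r+1)$. Hence $u=\frac{r+1}r\mathbb E[w]$ lies in $\mathcal W$.

Fix $x\in C$ and let $w^*\in\mathcal W$ attain $\rho(x)$. On the subset $tw^*+(1-t)\mathcal W$, which has probability $(1-t)^r$, we have $w^\top x\ge t\rho(x)$. Integrating over $t\in[0,1]$ gives $\mathbb E[w^\top x]\ge\rho(x)/(r+1)$. Thus $u^\top x\ge\rho(x)/r$, and (4) holds for $\gamma=\rho$ with $B=r$.

Finally, fix $v$ with $Wv\ge\mathbf 1$. Every $x\in C$ satisfies $\rho(x)v\succeq x$. So every gap function has $\gamma\le\gamma(v)\rho$, and $D(\gamma)\le\gamma(v)^2r<\infty$. ∎
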